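# Self-Focusing Sustains Sequential Retrieval in One-Timescale Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric Hebbian couplings move a continuous-time Hopfield network along a sequence of memories, but they also smear its state over more and more of them. Delays and slow reasoning layers are the usual remedy. We ask whether the smearing would stop by itself, and prove that it does. For binary memories and every gain above one, the large-network dynamics replay any sufficiently long cycle forever and in order, with a peak overlap bounded below independently of the cycle length. The cause is a self-focusing force due to the fourth moment of the memories, and the statement fails for Gaussian memories. For the tanh activation and an explicit range of gains, retrieval survives when the number of random memories is proportional to the number of neurons. With binary memories the overlaps are asymptotically at most 3/4, so what the model lacks without a second timescale is exact alignment, not persistence.

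## 1 Introduction

The simplest way to store a sequence in a recurrent network is to couple each memory to its successor [Amari, 1972]. With synchronous updates this works well, and path-integral calculations give a capacity of about $0.269N$ memories for $N$ neurons [Düring et al., 1998]. Without a clock, a memory starts exciting its successor before it is fully retrieved, and the state spreads along the sequence. Hopfield [1982] reported that he could not generate sequences of more than four states. Kleinfeld [1986] and Sompolinsky and Kanter [1986] avoided the difficulty with slow synapses.

Betteti et al. [2026a] avoid it with a slow reasoning layer, for which they derive the critical gain $\kappa=4$. Their baseline is the one-timescale model $\dot x=-x+\kappa Q\Psi(x)$. In their simulations it passes through mixed states, and it may collapse, freeze or oscillate. Betteti et al. [2026b] repeat the comparison on a cycle of five memories. Existing theory does not determine what this baseline does on long cycles of binary memories. Nishimori et al. [1990] studied delay-free retrieval of a fixed number of patterns. The mean-field theory of Gillett et al. [2020] describes transient retrieval of Gaussian patterns. That of Aguilera and De Martino [2026] allows extensively many attractors, but the retrieved one involves a fixed number of patterns. We know of no earlier lower bound on the overlap that is uniform in both time and cycle length.

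In this paper we prove such a bound for every gain $\kappa>1$, including the HardTanh activation of Betteti et al. [2026a]. The trajectory starts from a single memory, and no parameter is assumed small. We then give conditions under which the resulting pulse withstands the crosstalk of extensively many random memories for infinite time.

## 2 Baseline: the one-timescale Hopfield model and its overlap dynamics

Let $M=N^{-1/2}[\xi^1,\dots,\xi^P]$, and let $A$ be the cyclic shift, $(Ac)_\mu=c_{\mu-1}$, with indices modulo $P\ge3$. The model is
$$\dot x=-x+\kappa Q\Psi(x),\qquad Q=MAM^\top,\qquad x(0)=\xi^1,\tag{1}$$
where $\Psi$ applies $\psi$ entrywise. Its solution is $x=\sum_\mu c_\mu\xi^\mu$, where $\dot c=-c+\kappa A\,m^N(c)$, $c(0)=e_1$, and $m^N_\mu=N^{-1}\xi^{\mu\top}\Psi(x)$ are the overlaps.

When the entries of the memories are independent copies of a variable $\xi$, the limit $N\to\infty$ gives
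$$\dot c=-c+\kappa A\,m(c),\qquad m_\mu(c)=\mathbb E[\xi_\mu\psi(S)],\qquad S=\sum_\nu c_\nu\xi_\nu .\tag{2}$$
For binary memories, (2) is also exact at finite $N$ if every sign pattern occurs in equally many neurons. Such memories are exactly orthogonal.

**Assumption 1 (Memories and activation).** The variable $\xi$ is symmetric and bounded, with $\mathbb E\xi^2=1$ and $\mathbb E\xi^4<3$. One of the following holds.

- **(S)** $\psi$ is odd and smooth with all derivatives bounded, $|\psi|\le1$, $\psi'(0)=1$, and $\psi''<0$ on $(0,\infty)$. An example is $\tanh$.
- **(H)** $\psi(s)=\max\{-1,\min\{s,1\}\}$ and $\xi=\pm1$.

## 3 Persistence: sequential retrieval without a reasoning layer

All proofs are in the Appendix.

**Theorem 1 (Self-sustained retrieval).** *Let Assumption 1 hold and let $\kappa>1$. There are $\eta>0$, $T_{\max}$ and $P_0$, depending only on $\kappa$, $\psi$ and the law of $\xi$, with the following property. For every $P\ge P_0$, the solution of (2) with $c(0)=e_1$ has transition times $0=t_1\le t_2\le\dots\to\infty$ such that*
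$$t_{n+1}-t_n\le T_{\max},\qquad m_n(t)=\max_\mu|m_\mu(t)|\ge\eta\quad\text{for all }t\in[t_n,t_{n+1}].$$

The gain threshold is exact, the moment condition cannot be dropped, and retrieval remains mixed.

**Proposition 2 (Limits).** *Let $c(0)=e_1$ in (2).*

1. *If $0<\kappa\le1$, then $\limsup_{t\to\infty}\max_\mu m_\mu\le1/P$.*
2. *If $\kappa>1$ and $\xi$ is instead standard Gaussian, then $\max_\mu m_\mu(t)\le C(t^{-1/4}+P^{-1/2})$.*
3. *If $\xi=\pm1$, then $\max_\mu m_\mu(t)\le\frac34+\frac14e^{-t}$ at every gain.*

We now return to the finite network. A vector is *unimodal* if its successive differences change sign at most twice around the cycle, ignoring zeros.

**Theorem 3 (Random memories and extensive load).** *Assume (S), let $\kappa>1$, and let the entries $\xi_i^\mu$ be independent copies of $\xi$. There are $\eta>0$, $T_{\max}$ and $P_0$ such that, for every $\delta\in(0,\eta/4)$ and $P\ge P_0$, there is $\alpha>0$ with the following property. If $P\le\alpha N$, then with probability at least $1-4e^{-\alpha N}$ the solution of (1) satisfies:*

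- *at every $t\ge0$, the vector $m^N(t)$ is within Euclidean distance $\delta$ of a nonnegative unimodal vector whose maximum is at least $\eta$;*
- *there are times $0=t_1\le t_2\le\dots\to\infty$, with gaps at most $T_{\max}$, at which $m^N_n(t_n)\ge\max_\mu|m^N_\mu(t_n)|-\delta$.*

*For $\psi=\tanh$, the load $\alpha$ is independent of $P$ in each of these cases:*

- *(a) $\xi=\pm1$ and $1<\kappa<\sqrt3\,\operatorname{artanh}(1/\sqrt3)\approx1.14$;*
- *(b) $\xi$ is uniform on $[-\sqrt3,\sqrt3]$ and $\kappa>1$ is arbitrary.*

### 3.1 Self-focusing: what holds the pulse together

Write $\sigma=\|c\|$ and $u=c/\sigma$. For a standard Gaussian $G$, set
$$\gamma(\sigma)=\mathbb E\psi'(\sigma G),\qquad \varepsilon(\sigma)=-\frac{3-\mathbb E\xi^4}{6}\,\frac{\sigma\gamma'(\sigma)}{\gamma(\sigma)} .$$
The function $\gamma$ falls from $1$ to $0$ with $\gamma'<0$, so $\varepsilon(\sigma)>0$. Define $\sigma_*$ by $\kappa\gamma(\sigma_*)=1$, and put $\varepsilon=\varepsilon(\sigma_*)$.

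When the state is spread over many memories, memory $\mu$ drives its successor with a gain proportional to $1+\varepsilon(\sigma)u_\mu^2$. Stronger components are thus amplified more, while the shift produces transport and diffusion. The competition is measured by
$$E(u)=\frac14\sum_\mu(u_\mu-u_{\mu-1})^2-\frac\varepsilon4\sum_\mu u_\mu^4,\tag{3}$$
the energy of the focusing cubic Schrödinger equation. For a profile of width $w$, the two terms have orders $w^{-2}$ and $\varepsilon w^{-1}$, so focusing dominates at large width. The fourth moment is already known to decide between pure and mixed states in static Hopfield models [Amit et al., 1985], and to drive the localization of learned receptive fields [Lufkin et al., 2024].

Although (2) is not a gradient flow, we show that a corrected form of $E$ decreases whenever the peak of $u$ is low. We then show that it becomes negative in bounded time, after which the peak is bounded below. This step adapts the logarithmic divergence behind blow-up at the critical Fujita exponent [Hayakawa, 1973; Weissler, 1981].

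**Remark (formal, not used in the proofs).** Minimizing the continuum version of (3) suggests the profile $u_\mu\approx\frac{\sqrt\varepsilon}{2}\operatorname{sech}\frac{\varepsilon(\mu-t)}{2}$. For binary memories at large gain, $\varepsilon\approx1/3$. This gives a peak overlap near $0.23$ and a width at half height of about sixteen memories. A cycle of five memories is too short to display such a pulse.

## 4 Conclusions

The one-timescale model sustains sequential retrieval on arbitrarily long cycles, with critical gain exactly $1$. In the cases listed in Theorem 3, it can replay a number of memories proportional to $N$. The advantage of the reasoning layer of Betteti et al. [2026a] lies in exact alignment with each memory, which Proposition 2 rules out for the baseline.

We have not proved convergence to a single periodic orbit. The extensive-load statement remains open for binary memories at large gain. For HardTanh, our infinite-time result concerns (2) and not finite random networks.

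## References

- M. Aguilera, D. De Martino (2026). Storing infinite dynamical attractors in nonreciprocal associative neural networks. arXiv:2609.07341.
- S. Amari (1972). *IEEE Trans. Comput.* C-21, 1197.
- D. Amit, H. Gutfreund, H. Sompolinsky (1985). *Phys. Rev. A* 32, 1007.
- S. Betteti, G. Baggio, S. Zampieri (2026a). A dynamical theory of sequential retrieval in input-driven Hopfield networks. arXiv:2603.03201.
- S. Betteti, M. Martin, M. G. Pedersen, S. Zampieri, G. Baggio (2026b). Memory flows. arXiv:2611.09995.
- S. Dharmadhikari, K. Joag-Dev (1988). *Unimodality, Convexity, and Applications*.
- A. Düring, A. Coolen, D. Sherrington (1998). *J. Phys. A* 31, 8607.
- W. Feller (1971). *An Introduction to Probability Theory and Its Applications*, vol. II.
- M. Gillett, U. Pereira, N. Brunel (2020). *PNAS* 117, 29948.
- L. Goldstein, G. Reinert (1997). *Ann. Appl. Probab.* 7, 935.
- K. Hayakawa (1973). *Proc. Japan Acad.* 49, 503.
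- J. Hopfield (1982). *PNAS* 79, 2554.
- D. Kleinfeld (1986). *PNAS* 83, 9469.
- L. Lufkin, A. Saxe, E. Grant (2024). Nonlinear dynamics of localization in neural receptive fields. *NeurIPS*.
- J. Mallet-Paret, H. Smith (1990). *J. Dynam. Differential Equations* 2, 367.
- H. Nishimori, T. Nakamura, M. Shiino (1990). *Phys. Rev. A* 41, 3346.
- H. Sompolinsky, I. Kanter (1986). *Phys. Rev. Lett.* 57, 2861.
- R. Vershynin (2018). *High-Dimensional Probability*.
- F. Weissler (1981). *Israel J. Math.* 38, 29.

## 5 Appendix

Constants in $C$, $O(\cdot)$ and $\lesssim$ depend only on $\kappa$, $\psi$ and the law of $\xi$, never on $P$. Powers and inequalities of vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm. We write $\nabla=I-A$, $\Delta=A+A^\top-2I$ and $S_\mu=S-c_\mu\xi_\mu$.

With $p_\theta(k)=e^{-\theta}\theta^k/k!$, we have $e^{\theta(A-I)}=\sum_kp_\theta(k)A^k$. Stirling's formula gives $p_\theta(k)\lesssim(1+\theta)^{-1/2}$. The matching lower bound holds at $k=\lfloor\theta\rfloor$, and also for all $k\ge0$ with $|k-\theta|\le3\sqrt\theta$ when $\theta\ge1$.

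### 5.1 The overlap dynamics

*Gains.* Let $\xi^*$ be an independent variable with the zero-bias law, defined by $\mathbb E\xi f(\xi)=\mathbb Ef'(\xi^*)$ [Goldstein and Reinert, 1997]. It is symmetric and bounded, with variance $\mathbb E\xi^4/3$. For $\xi=\pm1$ it is uniform on $[-1,1]$. Then
$$m_\mu=g_\mu c_\mu,\qquad g_\mu=\mathbb E\psi'(S_\mu+c_\mu\xi^*)\in[0,1].\tag{4}$$
Hence nonnegativity is preserved, and nonnegative solutions satisfy $\dot c\ge-c$. By Bessel's inequality, $m$ is 1-Lipschitz and $\|m\|^2\le\mathbb E\psi(S)^2\le1$. In particular $\dot\sigma\le\kappa-\sigma$.

*Order.* Let $\tilde S$ be $S$ with $\xi_\mu$ and $\xi_\nu$ exchanged. Since $S-\tilde S=(c_\mu-c_\nu)(\xi_\mu-\xi_\nu)$,
$$m_\mu-m_\nu=\tfrac12\mathbb E\big[(\xi_\mu-\xi_\nu)(\psi(S)-\psi(\tilde S))\big]=b_{\mu\nu}(c_\mu-c_\nu),\qquad b_{\mu\nu}\in[0,1].\tag{5}$$
The differences $d=\nabla c$ therefore obey
$$\dot d_\mu=-d_\mu+b_\mu(t)\,d_{\mu-1},\qquad0\le b_\mu\le\kappa.\tag{6}$$
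In case (S) we have $\psi'>0$, and Chebyshev's inequality gives $g_\mu,b_\mu\gtrsim1$ when $\sigma\le2\kappa$.

Let $\mathcal U$ be the closed set of nonnegative unimodal vectors. Adding to one entry of $d$ a nonnegative multiple of its predecessor cannot increase the number of sign changes. Up to a positive factor, the flow of (6) is a limit of compositions of such operations. Hence $\mathcal U$ is forward invariant. This is the sign-counting principle of Mallet-Paret and Smith [1990].

For $\kappa>1$, call a solution *admissible* if $c(0)\in\mathcal U$ and $0<\sigma(0)\le2\kappa$. In case (H) we reserve the word for the solution starting at $e_1$.

*Amplitude.* By (4), there is $0<\sigma_1\le\min\{1,\sigma_*\}$ such that $\sigma\le\sigma_1$ implies $\kappa g_\mu\ge\kappa_1:=(1+\kappa)/2$ for all $\mu$. If $\sigma\le\sigma_1$ on $[s,s+t]$, then $c(s+t)\ge e^{-t}e^{\kappa_1tA}c(s)$. Keeping the largest term of the series gives
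$$\sigma(s+t)\gtrsim e^{(\kappa_1-1)t}(1+t)^{-1/2}\sigma(s).$$
Thus $\sigma\ge\sigma_1$ occurs within a time depending only on a lower bound for $\sigma(0)$. From then on $\sigma\ge\sigma_0$, for a constant $\sigma_0\in(0,\sigma_1]$. Also $\sigma_*\le\kappa$, because $\sigma\gamma(\sigma)=\mathbb E[G\psi(\sigma G)]\le1$.

**Proof of Proposition 2.** For part 1, (4) gives $0\le m\le c\le e^{t(A-I)}e_1$, and every entry of the last vector tends to $1/P$.

For part 2, Gaussian integration by parts gives $m=\gamma(\sigma)c$, as in Gillett et al. [2020]. So $m$ is proportional to $\pi=e^{\theta(A-I)}e_1$, with $\theta\ge\kappa\gamma(\kappa)t$. For $w=\min\{\sqrt{1+\theta},P\}$ we have $\|\pi\|_\infty\lesssim w^{-1}$ and $\|\pi\|\gtrsim w^{-1/2}$. Now use $\|m\|\le1$.

For part 3, let $Y=c_n-c_{n-1}-c_{n+1}$. When $Y\ge0$, (5) gives $m_n\ge m_{n-1}$, so
$$\dot Y=-Y+\kappa(m_{n-1}-m_{n-2}-m_n)\le-Y.$$
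Hence $Y\le e^{-t}$. By symmetry, $m_n=\mathbb E[\psi(S)\mid\xi_n=1]$. With probability $1/4$ both neighbouring signs equal $-1$, and the conditional mean of $\psi(S)$ is then at most $\max\{Y,0\}$. Otherwise it is at most $1$. ∎

### 5.2 Self-focusing: the estimates

Put $h=\|u\|_\infty$, $D=\|\nabla u\|^2$ and $q=\|u\|_4^4$. Then $h^4\le q\le h^2$. Unimodality gives $\|\nabla u\|_1\le2h$, and so
$$D\le2h\|\nabla u\|_\infty\le2h^2.\tag{7}$$
Call a state of an admissible solution *flat* if $\sigma\ge\sigma_0$ and $P^{-1/12}\le h\le h_0$. Here $h_0$ is a sufficiently small constant.

#### 5.2.1 Expansion of the gains

**Lemma 4.** *At flat states there is a number $\hat g=\gamma(\sigma)+O(h^2)$, independent of $\mu$, such that*
$$g_\mu=\hat g\,\big(1+\varepsilon(\sigma)u_\mu^2+O(h^4)\big).$$

*Proof. Case (S).* Take $\hat g=\mathbb E\psi'(S)$. Taylor expansion about $S_\mu$ gives
$$g_\mu-\hat g=-\tfrac16(3-\mathbb E\xi^4)\,c_\mu^2\,\mathbb E\psi'''(S_\mu)+O(h^4).$$
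Replace the $\xi_\nu$ by Gaussians one at a time. Three moments match, so the total error is $O(\|c\|_4^4)=O(h^2)$. This gives $\hat g=\gamma(\sigma)+O(h^2)$ and $\mathbb E\psi'''(S_\mu)=\gamma'(\sigma)/\sigma+O(h^2)$.

*Case (H).* Now $g_\mu=\mathbb P(|S_\mu+c_\mu\xi^*|<1)$, and we use the dynamics to exclude lattice effects. Along the solution from $e_1$ we always have $\sigma\ge\sigma_0$. The Berry–Esseen theorem therefore gives $g_\mu=\gamma(\sigma)+O(h)$ at all times.

Fix a flat time $t$ and write $h=h(t)$. Let $s\ge\max\{0,t-h^{-1/8}\}$ be the smallest time such that $h(\cdot)\le h^{1/2}$ on $[s,t]$. Put $\theta=\kappa\int_s^t\gamma(\sigma)$ and $\Gamma=e^{\theta-(t-s)}$. By comparison of positive linear systems, $c(t)$ lies between the two vectors
$$\Gamma\sum_k(1\pm Ch^{1/2})^k\,p_\theta(k)\,A^kc(s).\tag{8}$$
The Euclidean norm of the upper bound gives $\Gamma\gtrsim1$. The term $k=\lfloor\theta\rfloor$ of the lower bound then gives $\Gamma\lesssim h^{-1/16}$ and $h(s)\lesssim h^{15/16}$. Since $h(0)=1$, minimality forces $s=t-h^{-1/8}$. So $\theta$ has order $h^{-1/8}$.

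The terms of (8) with $|k-\theta|>\theta^{2/3}$ contribute $O(h^{10})$. For the other terms, both $(1\pm Ch^{1/2})^k$ and $p_\theta(k+1)/p_\theta(k)$ equal $1+O(h^{1/24})$. Therefore, at time $t$,
$$|c_\nu-c_{\nu-1}|\lesssim h^{1/24}c_\nu+h^{10}.\tag{9}$$

Let $\varphi(\zeta)$ be the characteristic function of $S_\mu+c_\mu\xi^*$. Suppose first that $\|c\|_\infty^{-1}\le|\zeta|\le h^{-4}$. Since $\min_\nu c_\nu\lesssim P^{-1/2}\le h^6$, (9) shows that $\gtrsim h^{-1/24}$ indices satisfy $c_\nu|\zeta|\in[\frac12,1]$. Hence $\varphi(\zeta)=O(h^{10})$. For $|\zeta|\le\|c\|_\infty^{-1}$,
$$\varphi(\zeta)=\frac{\tan c_\mu\zeta}{c_\mu\zeta}\prod_\nu\cos c_\nu\zeta=e^{-\sigma^2\zeta^2/2}\Big[1+\frac{c_\mu^2\zeta^2}3-\frac{\|c\|_4^4\zeta^4}{12}+O\big(h^4(\zeta^4+\zeta^8)\big)\Big].$$
Let $\varphi_0$ be the last expression without its error term. It is the Fourier transform of a bounded signed density of mass one.

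Esseen's smoothing inequality [Feller, 1971, XVI.3] bounds the uniform distance between the two distribution functions by
$$C\int_{-Z}^Z\frac{|\varphi-\varphi_0|}{|\zeta|}\,d\zeta+\frac CZ .$$
For $Z=h^{-4}$ this is $O(h^4)$. Since $\zeta^2e^{-\sigma^2\zeta^2/2}=-\sigma^{-1}\partial_\sigma e^{-\sigma^2\zeta^2/2}$, we obtain
$$g_\mu=\hat g-\frac{\gamma'(\sigma)}{3\sigma}c_\mu^2+O(h^4),$$
where $\hat g=\gamma(\sigma)+O(\|c\|_4^4)$ collects the terms independent of $\mu$. ∎

#### 5.2.2 Decrease of the energy

At flat states we use the time $\tau$ defined by $d\tau=\kappa\hat g\,dt$, which is comparable to $t$. Primes on time-dependent quantities denote $d/d\tau$. Lemma 4 gives
$$u'=Af-\Lambda u,\qquad\sigma'=\sigma\big(\Lambda-1/(\kappa\hat g)\big),\tag{10}$$
where
$$f_\mu=u_\mu\big(1+\varepsilon(\sigma)u_\mu^2+O(h^4)\big),\qquad\Lambda=\langle u,Af\rangle=1-D/2+O(q).$$
Set $\rho=\sigma-\sigma_*$ and $\lambda=\varepsilon q-D/2=O(h^2)$, and define
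$$r=\tfrac12\Delta u+\varepsilon u^3-\lambda u,\qquad V=E(u)+\rho^4,\qquad B=\|r\|^2+h^5+\rho^4.$$
The vector $-r$ is the gradient of $E$ on the unit sphere, and $\langle r,u\rangle=0$.

**Lemma 5.** *At flat states, $V'\le-B/C$ and $V+\frac\varepsilon4q\le CB^{3/5}$.*

*Proof. Step 1: slopes.* The average of $\lceil1/h\rceil$ consecutive entries of $\nabla u$ is at most $h^2$ in absolute value. Also $(\Delta u)_\mu=2r_\mu+O(h^3)$. Summing second differences over such a window gives
$$\|\nabla u\|_\infty\lesssim h^2+h^{-1/2}\|r\|.\tag{11}$$
By (7), $D\lesssim h^3+h^{1/2}\|r\|\lesssim B^{3/5}$. Since $V+\frac\varepsilon4q=D/4+\rho^4$ and $\rho$ is bounded, the second claim follows.

*Step 2: dissipation.* Let $J=(A-A^\top)/2$, so that $A=I+\frac12\Delta+J$. Using $\|\nabla(u^3)\|\lesssim h^3$ and $\|u^3\|\le h^2$, we have, with an error in Euclidean norm,
$$Af=(1+\lambda)u+r+Ju+O(h^3+|\rho|h^2).$$
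The vector $Ju$ is orthogonal to $u$ and to $\Delta u$. Moreover,
$$|\langle u^3,Ju\rangle|=\tfrac14\Big|\sum_\mu(u_\mu-u_{\mu-1})^3(u_\mu+u_{\mu-1})\Big|\le h^2\|\nabla u\|_\infty^2\lesssim h^6+h\|r\|^2.$$
Therefore
$$E'=-\langle r,Af\rangle\le-\tfrac12\|r\|^2+C(h^6+\rho^2h^4).$$
By (10), $\rho'=\sigma(1-1/(\kappa\gamma(\sigma)))+O(h^2)$. Since $\gamma'<0$ on $[\sigma_0,2\kappa]$, this gives $(\rho^4)'\le-\rho^4/C+Ch^8$. Adding the two estimates and using Young's inequality,
$$V'\le-\tfrac12\|r\|^2-\rho^4/C+Ch^6.$$
It remains to prove that $\|r\|^2\gtrsim h^5$.

*Step 3: flat profiles are not nearly critical.* Suppose $\|r\|\le\beta h^{5/2}$, where $h^{1/2}\le\beta\le1$. In this step write $d=\nabla u$. Then $\|d\|_\infty\lesssim h^2$, $D\lesssim h^3$ and $\|\Delta u\|_\infty\lesssim h^{5/2}$. Define
$$\Phi(y)=\tfrac\varepsilon4y^4-\tfrac\lambda2y^2,\qquad H_\mu=\tfrac14d_\mu^2+\tfrac12\big(\Phi(u_\mu)+\Phi(u_{\mu-1})\big).$$
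Taylor's formula gives
$$H_{\mu+1}-H_\mu=\tfrac12r_\mu(d_\mu+d_{\mu+1})+O\big(h^2(d_\mu^2+d_{\mu+1}^2)\big).$$
So the total variation of $H$ is $\lesssim\|r\|\sqrt D+h^2D\lesssim\beta h^4$.

At an extremum of $u$ we have $|d_\mu|\le|(\Delta u)_\mu|\lesssim h^{5/2}$. At the minimum, $u_\mu\le P^{-1/2}\le h^6$ as well. Since $\Phi(u_\mu)-\Phi(u_{\mu-1})=O(h^5)$ everywhere, it follows that
$$\tfrac14d_\mu^2+\Phi(u_\mu)=O(\beta h^4)\quad\text{for every }\mu.\tag{12}$$
At the maximum, (12) gives $\lambda=\frac\varepsilon2h^2+O(\beta h^2)$.

Multiplying (12) by $u_\mu^2$ and summing gives
$$\varepsilon\|u\|_6^6-2\lambda q=O(\beta h^4).$$
On the other hand,
$$\varepsilon\|u\|_6^6-\lambda q=\langle r,u^3\rangle+\tfrac12\langle\nabla u,\nabla(u^3)\rangle=O(\beta h^4).$$
Hence $\lambda q=O(\beta h^4)$. But $\varepsilon q\ge\lambda$, so $\lambda q\gtrsim h^4$ when $\beta$ is small. This is a contradiction for a small constant $\beta$ and $h_0\le\beta^2$. ∎

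#### 5.2.3 Exclusion of spreading

**Lemma 6.** *There is $\eta_0>0$ with the following property. For each $\eta>0$ there are $T_\eta$ and $P_\eta$ such that every admissible solution with $P\ge P_\eta$ and $\|c(0)\|_\infty\ge\eta$ satisfies $\|c(t)\|_\infty\ge2\eta_0$ for all $t\ge T_\eta$.*

*Proof. Step 1: the energy becomes negative.* Suppose that the state is flat for $0\le\tau\le T$, that $h(0)\ge\eta$, and that $V(T)\ge-T^{-3/2}$. We show that $\log T\lesssim\eta^{-3}$. We may assume $T$ is large.

By Lemma 5, $V'\le-V^{5/3}/C$ while $V>0$, so $V(\tau)\le C\tau^{-3/2}$. Consequently
$$\int_\tau^TB\lesssim V(\tau)-V(T)\lesssim\tau^{-3/2}.\tag{13}$$
By Hölder's inequality, the integral of $B^{3/5}$ over $[\tau,\min\{2\tau,T\}]$ is $O(\tau^{-1/2})$. These bounds are summable over $\tau=1,2,4,\dots$. Lemma 5 also gives $q\lesssim B^{3/5}+T^{-3/2}$. Hence $\int_0^Tq\lesssim1$.

From (10) and $h^4\le q$,
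$$u'\ge\theta'(A-I)u+C^{-1}Au^3-Cqu,$$
where $\theta(0)=0$ and $\theta'=1-O(h^4)\in[\frac12,1]$. Since $\int q$ is bounded, variation of constants yields
$$u(\tau)\gtrsim e^{\theta(\tau)(A-I)}u(0)+\int_0^\tau e^{(\theta(\tau)-\theta(s))(A-I)}Au(s)^3\,ds.$$
Place the initial peak at index $0$. The first term shows that $u(s)^3\gtrsim\eta^3\sum_kp_{\theta(s)}(k)^3e_k$. Insert this in the integral and read off entry $\lfloor\theta(\tau)\rfloor+1$. Keep only $2\le s\le\tau/2$ and $|k-\theta(s)|\le\sqrt{\theta(s)}$. For large $\tau$, the Poisson lower bounds give
$$h(\tau)\gtrsim\eta^3\int_2^{\tau/2}s^{1/2}s^{-3/2}\tau^{-1/2}\,ds\gtrsim\eta^3\tau^{-1/2}\log\tau.$$
But (13) and $h^5\le B$ provide some $\tau\in[T/2,T]$ with $h(\tau)\lesssim T^{-1/2}$. This proves the claim.

*Step 2: excursions.* Consider a flat interval that starts with $h\ge\eta$, and fix $T=T(\eta)$ beyond the bound of Step 1. Up to time $T$ we have $h\ge\eta e^{-CT}$, because $u'\ge-Cu$. If the interval lasts longer, then $V<-T^{-3/2}$ from time $T$ on, and so $h^2\ge q\ge4T^{-3/2}/\varepsilon$.

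Thus $h\ge\eta'$ throughout, for some $\eta'=\eta'(\eta)>0$. Since $V$ is bounded and $V'\le-(\eta')^5/C$, the interval has bounded length. If $P^{-1/12}<\eta'$ and $\sigma$ stays above $\sigma_0$, it can end only at $h=h_0$.

Now take an admissible solution as in the statement. After a bounded time, $\sigma\ge\sigma_0$ permanently. At that time $h$ is still bounded below in terms of $\eta$, since $\dot c\ge-c$. For large $P$, therefore, $h\ge h_0$ occurs within bounded time. Each later excursion below $h_0$ starts at $h_0$, and so stays above $\eta'(h_0)$. Take $2\eta_0=\sigma_0\,\eta'(h_0)$. ∎

### 5.3 Transitions: order and escape times

**Proof of Theorem 1.** By Lemma 6 and $\dot c\ge-c$, there is $\eta_1>0$, independent of large $P$, such that $\|c(t)\|_\infty\ge\eta_1$ for all $t\ge0$. The rest of the proof applies to any admissible solution with this property.

The set $\{\mu:c_\mu\ge\eta_1/e\}$ is an arc of at most $K=\lceil(2e\kappa/\eta_1)^2\rceil$ sites. Take $P>4K$. The maximizers of $c(t)$ form an arc $[n',n]$, and we call its front end $n=n(t)$ the *leader*. By (5), every maximizer of $c$ also maximizes $m\ge0$.

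*Order.* At a given time, $d=\nabla c$ satisfies $d_{n'}>0$ and $d_{n'+1}=\dots=d_n=0$. By (6) these entries are nonnegative slightly later, so $n$ remains the leader. By continuity, the leaders at slightly earlier times lie in $[n',n]$.

The leader therefore lifts to a nondecreasing, right-continuous integer function. At a jump, every site passed over is a maximizer. Since $\dot c\ge-c$, the leader advances by at most $K$ in one time unit. Let $t_n$ be the first time at which it is at least $n$.

*Escape times.* Suppose $n$ leads throughout $[s,s+T]$. Then $d_n\ge0$ on that interval, and induction in (6) gives
$$d_{n+j}(s+T)\ge-2\kappa e^{-T}\sum_{i<j}\frac{(\kappa T)^i}{i!},\qquad1\le j\le K.$$
For large $T$, all $K+1$ entries $c_n,\dots,c_{n+K}$ would exceed $\eta_1/e$. This is impossible, so $t_{n+1}-t_n$ is bounded.

*Overlaps.* In case (S), $m_n\gtrsim c_n\ge\eta_1$. In case (H),
$$m_n=\tfrac12\mathbb E[\psi(S_n+c_n)-\psi(S_n-c_n)]\ge\tfrac12\psi(c_n)\,\mathbb P(|S_n|\le c_n).$$
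Split $S_n$ into $k\le1+16\kappa^2/\eta_1^2$ groups, each either a single term or of variance at most $c_n^2/2$. Each group sum has modulus at most $c_n$ with probability at least $1/2$. Given these moduli, the signs are independent and fair, and a greedy choice of signs keeps the total in $[-c_n,c_n]$. Hence $\mathbb P(|S_n|\le c_n)\ge4^{-k}$. ∎

### 5.4 Random memories: controlling the crosstalk

Assume (S). We take $P_0$ large enough for the preceding results, and larger than $(2\kappa/\eta_0)^2$. The plan is to absorb errors near the pulse into a new unimodal profile, and to show that errors far from it decay.

#### 5.4.1 Concentration

For every $\omega>0$ there is $\alpha>0$ such that, if $P\le\alpha N$, then with probability at least $1-4e^{-\alpha N}$,
$$\sup_{\|c\|\le3\kappa}\|m^N(c)-m(c)\|\le\omega^2.\tag{14}$$
Indeed, for $P\le N$ we have $\|M\|\le C$ with probability at least $1-2e^{-N}$ [Vershynin, 2018, Theorem 4.4.5]. On this event $m^N$ is $C^2$-Lipschitz. For fixed $c$ and a unit vector $v$, the quantity $\langle v,m^N(c)\rangle$ is an average of $N$ independent, uniformly sub-Gaussian variables with mean $\langle v,m(c)\rangle$. Hoeffding's inequality and a union bound over a net of $(C/\omega^2)^P$ pairs $(c,v)$ give (14).

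The remaining argument is deterministic on this event.

#### 5.4.2 Errors near the pulse

**Lemma 7.** *For each $\ell>0$ there is $\ell'>0$, independent of $P\ge P_0$, with the following property. Let $c$ be admissible with $\|c(1)\|_\infty\ge\eta_0$. If $v$ is supported in $\{\mu:c_{\mu-1}(1)\ge\ell\}$ and $\|v\|_\infty\le\ell'$, then $c(1)+v\in\mathcal U$.*

*Proof.* Otherwise take counterexamples $(c^j,v^j)$ with $v^j\to0$, rotated so that $c^j(1)$ peaks at $0$. By unimodality the supports lie in a fixed window. Along a subsequence the supports coincide, $P$ is constant or tends to infinity, each coordinate converges uniformly on $[0,1]$, and the coefficients of (6) converge weak-$*$.

The limit $c$ lives on $\mathbb Z_P$ or $\mathbb Z$, is square summable, and is nonconstant at time $1$. Its differences solve (6) with $b_\mu\gtrsim1$. They have at most two sign changes at every time, and at least one at time $1$.

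Suppose $d_k(1)\ne0$ and $d_{k+1}(1)=\dots=d_{k+i}(1)=0$. Integrating (6) backwards shows that $d_k,\dots,d_{k+i}$ alternate in sign just before time $1$. This produces at least two additional sign changes, which is impossible, unless the run consists of one zero between entries of opposite signs.

For $\mu$ in the common support we have $c_{\mu-1}(1)>0$, so some nonzero difference precedes $d_\mu(1)$. Hence each of $d_\mu(1)$ and $d_{\mu+1}(1)$ is either nonzero or lies between entries of opposite signs. For large $j$, adding $v^j$ thus leaves the number of sign changes unchanged.

Finally $c_\mu(1)>0$, because $\dot c_\mu\ge-c_\mu+c_{\mu-1}/C$. So $c^j(1)+v^j\in\mathcal U$ for large $j$, a contradiction. ∎

#### 5.4.3 Errors far from the pulse

Here we assume case (a) or (b) of Theorem 3, and write $g=\mathbb E\psi'(S)$. The function $y\mapsto\tanh^2\sqrt y$ is concave, so $\dot\sigma\le-\sigma+\kappa\tanh\sigma$.

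In case (a), choose $R<\operatorname{artanh}(1/\sqrt3)$ with $\kappa\tanh R<R$. In case (b), take $R=2\kappa$. In both cases there is $R'<R$ such that admissible solutions satisfy $\sigma\le R'$ after a bounded time.

We claim that
$$c_\mu^2\lesssim g_\mu-g\lesssim c_\mu^2\qquad\text{whenever }\|c\|\le R.\tag{15}$$
Two integrations by parts give
$$g_\mu-g=-\tfrac16(3-\mathbb E\xi^4)\,c_\mu^2\,\mathbb E\psi'''(X),\qquad X=S_\mu+c_\mu W.$$
The independent variable $W$ has density proportional to $(1-s^2)_+$ in case (a), and to $(3-s^2)_+^2$ in case (b). In both cases $\mathbb EX^2\le R^2$. The upper bound in (15) is immediate.

*Case (a).* We have $-\psi'''=2(1-\psi^2)(1-3\psi^2)$, a convex function of $\psi^2$. Since $\mathbb E\psi(X)^2\le\tanh^2R<1/3$, Jensen's inequality gives the lower bound.

*Case (b).* Sums of independent symmetric unimodal random variables are symmetric unimodal, and hence are mixtures of uniform laws on intervals $[-Y,Y]$ [Dharmadhikari and Joag-Dev, 1988, Chapter 1]. For $X$ we have $\mathbb EY^2\le3R^2$. The function $-\psi''(y)/y$ is positive and continuous, including at $0$. Therefore $-\mathbb E\psi'''(X)=\mathbb E[-\psi''(Y)/Y]\gtrsim1$. This proves (15).

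Now write (2) as
$$\dot c=-c+\kappa gAc+Af,\qquad f_\mu=\kappa(g_\mu-g)c_\mu\asymp c_\mu^3.$$
The propagator of the first two terms is
$$\Pi(t,s)=\Gamma(t,s)\,e^{(A-I)\int_s^t\kappa g},\qquad\Gamma(t,s)=e^{\int_s^t(\kappa g-1)}.$$
It is nonnegative, commutes with $A$, and has norm $\Gamma(t,s)$ on $\ell^1$ and $\ell^2$. The next lemma plays the role of the condition in Aguilera and De Martino [2026] that the response have spectral radius below one.

**Lemma 8.** *There is $T_1$ such that admissible solutions with $\|c(0)\|\le R$ and $\|c(0)\|_\infty\ge\eta_0$ satisfy, for $0\le s\le t$,*
$$\Gamma(t,s)\lesssim2^{-(t-s)/T_1},\qquad\|c(t)\|_1\lesssim1+2^{-t/T_1}\|c(0)\|_1.$$

*Proof.* The peak is bounded below by Lemma 6, so $f(s)\gtrsim e_{n(s)}$. For $t\ge T_1$,
$$c(t)\gtrsim\int_{t-T_1}^t\Pi(t,s)\,e_{n(s)+1}\,ds.$$
The leader has bounded speed, and the Poisson means are at most $\kappa T_1$. So one arc of $O(T_1)$ sites carries at least half the mass of every integrand. Summing over this arc and applying Cauchy–Schwarz to $c(t)$ gives
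$$\int_{t-T_1}^t\Gamma(t,s)\,ds\lesssim\sqrt{T_1}.$$
For a large constant $T_1$, each $t\ge T_1$ therefore has some $s\in[t-T_1,t-1]$ with $\Gamma(t,s)\le1/2$. Iterating backwards proves the first bound. The second follows by variation of constants, since $\|f\|_1\lesssim1$. ∎

#### 5.4.4 Retrieval for all time

**Proof of Theorem 3.** Let $y$ solve $\dot y=-y+\kappa A\,m^N(y)$ with $y(0)=e_1$, and assume (14). We treat cases (a) and (b) first. Define
$$\mathcal K=\{c\in\mathcal U:\ \|c\|\le R,\ \|c\|_\infty\ge\eta_0,\ \|c\|_1\le L\}.$$
For a large constant $L$, the solution of (2) from $e_1$ lies in $\mathcal K$ at some constant time $T_0$. By Lemmas 6 and 8, we can fix $L$ and then $T\ge1$ so that every solution starting in $\mathcal K$ satisfies
$$\Gamma(T,0)\le\tfrac14,\qquad\|c(T)\|\le R',\qquad\|c(T)\|_\infty\ge2\eta_0,\qquad\|c(T)\|_1\le L-1.\tag{16}$$
Section 5.3 applies to all these solutions with common constants. We also take $T$ so large that the leader advances by more than $2K$ during $[0,T]$.

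*Induction step.* Suppose that, after a shift of time, $\|y(0)-c(0)\|\le\omega$ with $c(0)\in\mathcal K$. We show that $y(T)$ is again within $\omega$ of $\mathcal K$, provided $\omega$ is small. By Gronwall's inequality, $w=y-c$ satisfies $\|w\|\le C_T\omega$ on $[0,T]$, and $y$ stays in the ball where (14) holds.

Taylor's formula and Bessel's inequality give
$$m(c+w)-m(c)=gw+\chi+O(\|w\|^2),\qquad|\chi_\mu|\lesssim c_\mu\|w\|.$$
To obtain the bound on $\chi$, replace $\psi'(S)$ by $\psi'(S_\mu)$ in the linear term $\mathbb E[\xi_\mu\psi'(S)\sum_\nu w_\nu\xi_\nu]$. This costs $O(c_\mu\|w\|)$ and leaves $w_\mu\mathbb E\psi'(S_\mu)=w_\mu(g+O(c_\mu))$.

Since $f\ge0$, we have $\Pi(T,s)c(s)\le c(T)$. Variation of constants therefore gives
$$w(T)=\Pi(T,0)w(0)+v+O(C_T\omega^2),\qquad|v_\mu|\le C_T\,\omega\,c_{\mu-1}(T).$$
Let $\tilde v$ be the restriction of $v$ to $\{\mu:c_{\mu-1}(T)\ge\ell\}$. For a small constant $\ell$,
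$$\|v-\tilde v\|\le C_T\,\omega\sqrt{\ell L}\le\omega/4.$$
Also $\|\tilde v\|_1\le C_T\omega L$. For small $\omega$, Lemma 7 on $[T-1,T]$ and (16) give $\tilde c:=c(T)+\tilde v\in\mathcal K$. Moreover,
$$\|y(T)-\tilde c\|\le\omega/4+\omega/4+C_T\omega^2\le\omega.$$
The induction starts at $T_0$, where the error is $O(\omega^2)$. All smallness conditions on $\omega$ are independent of $P$.

*General case (S).* Take $R=2\kappa$, $R'=3\kappa/2$ and $L=\infty$, and drop the condition on $\Gamma$. The inequality $\dot c_\mu\ge-c_\mu+c_{\mu-1}/C$ gives $\min_\mu c_\mu(T)\ge\ell$ for some $\ell=\ell(P)>0$. Lemma 7 then applies to the whole error $w(T)$. So $\tilde c=y(T)$ lies in $\mathcal K$ once $\omega$ is small in terms of $P$.

*Conclusion.* On each successive time block, $m^N(y)$ is within $O(\omega)$ of $m(c)$ for an admissible solution $c$. By (5) and Section 5.3, the vector $m(c)$ is nonnegative and unimodal, with maximum bounded below. This proves the first assertion.

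When $c(T)$ is replaced by $\tilde c$, the leader moves by at most $K$ sites. By unimodality and (5), every site passed over has overlap within $O(\omega)$ of the maximum. Within a block of length $T$, the leader advances in order by more than $2K$. The first times $t_n$ at which the lifted leader is at least $n$ therefore have gaps at most $T_0+2T$ and tend to infinity. They satisfy the second assertion once $\omega$ is small in terms of $\delta$. ∎
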